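\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nd}{n_{\mathrm{d}}}
\newcommand{\na}{n_{\mathrm{a}}}
\newcommand{\nx}{n_{\mathrm{x}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal Sequential Outlier Hypothesis Testing\\ with Arbitrarily Many Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential identification of outliers among $M$ sequences is studied when $M$ may grow as the error probability decreases. Up to $K<M/2$ sequences follow an unknown outlier distribution, and the rest follow a typical distribution that may also be unknown. Li, Nitinawarat and Veeravalli gave a test with error probability $O(1/T)$ and bounded its expected sample size for fixed $M$. With both distributions unknown, that test cannot declare an outlier in the first $M$ time steps. A new universal test is proposed whose expected sample size, when outliers are present, is of order $\log(MT)$, and whose computational cost is nearly linear in $M$. Its first-order performance is determined for all relative growth rates of $M$, $K$, $T$ and the number of outliers, and a matching converse is proved. For fixed $M$ the earlier exponents are recovered. In several regimes, including that of a growing number of outliers smaller than $K$, the test is shown to be asymptotically as fast as the best test that knows both distributions.
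\end{abstract}

\section{Introduction}

Suppose that $M$ independent memoryless sequences over a finite alphabet are observed in parallel, one symbol from each per time step. Fewer than half of them, and possibly none, are outliers: they follow a common distribution $\mu$ in place of the typical distribution $\pi$. Nothing is assumed about how $\mu$ differs from $\pi$, and $\pi$ may be unknown as well. We ask how long one must observe in order to name the outliers exactly, with error probability of order $1/T$, when $M$ need not be small compared with $T$.

Li, Nitinawarat and Veeravalli treated this problem with a fixed sample size in \cite{lnv-fixed} and sequentially in \cite{lnv}. The main results of \cite{lnv}, Theorems 2 and 3, concern a generalized likelihood test for at most $K$ identical outliers. Its error probability is at most $C/T$, and its expected sample size is at most $(1+o(1))\log T$ divided by an explicit exponent. There $M$ is held fixed while $T\to\infty$, and is sent to infinity only afterwards. The order of the limits matters. The constant $C$ is allowed to depend on $M$ and $K$, and the threshold grows linearly in $M$. As a result, with both distributions unknown, no outlier can be declared in the first $M$ steps (Remark~\ref{rem-compare}). The test is also defined by a search over all subsets of size at most $K$, and it takes at least order $T\log T$ steps to accept that there is no outlier.

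Diao and Zhou \cite{diao-zhou} later proved a matching converse for exactly one outlier, and found the optimal exponents under a uniform bound on the expected stopping time. Exponentially consistent tests of low complexity appear in \cite{bu,diao-wang-zhou}. The theory of asymptotically optimal sequential identification, which goes back to Chernoff \cite{chernoff}, now covers multiple testing \cite{song-fellouris,liu-song} and very general composite models \cite{tsopelakos,degenne}. These optimality results keep the number of sequences fixed. A growing number of sequences has been considered with a fixed sample size \cite{zou,geiger}, and in sparse recovery problems where each sequence can be stopped separately \cite{malloy}. We are not aware of a previous determination of the optimal sample size in the model of \cite{lnv} when $M$ grows with $T$.

We construct a test that is first-order optimal however $M$, $K$ and the number of outliers vary with $T$. Its error bound does not involve $M$ or $K$, and for fixed $M$ it attains the exponents of \cite{lnv}. When $\log M$ is comparable with $\log T$, the answer changes form. The empirical distributions of the typical sequences then fill a relative entropy ball around $\pi$, those of the outliers fill a ball around $\mu$, and the sample size is governed by the gap between the two balls. The test checks that a candidate outlier distribution explains the observed empirical distributions, and also that those it predicts have actually been observed.

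Several ingredients are borrowed. Eliminating hypotheses by tests that are valid at all times is the idea behind confidence sequences \cite{darling}. One of our statistics has the soft-threshold form used by Xie and Siegmund \cite{xie} in multi-sensor change detection. The converse combines the classical change of measure \cite{chernoff} with the counting of type classes familiar from the random energy model \cite{merhav}.

Section~\ref{sec-prelim} introduces the quantities in which the results are expressed. Section~\ref{sec-model} describes the model, the test and its performance. The upper bounds are proved in Section~\ref{sec-ach} and the lower bounds in Section~\ref{sec-conv}.

\section{PRELIMINARIES}\label{sec-prelim}

The alphabet $\cY$ has $d\ge2$ elements. Logarithms are natural, and $[x]^+=\max(x,0)$. The relative entropy is
\[
D(p\|q)\triangleq\sum_{y\in\cY}p(y)\log\frac{p(y)}{q(y)}.
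\]
We use the same formula when $q$ is a nonnegative vector that does not sum to one.

The empirical distribution of $n$ symbols is called an $n$-type. Put $\ell_n\triangleq d\log(n+1)$. The following facts are standard \cite[Ch.~11]{cover}. There are at most $e^{\ell_n}$ $n$-types. If $\hat\gamma$ is the type of $n$ independent draws from $\nu$, then for each $n$-type $\gamma$ and each $u\ge0$,
\begin{equation}\label{eq-types}
e^{-\ell_n-nD(\gamma\|\nu)}\le\PP\{\hat\gamma=\gamma\}\le e^{-nD(\gamma\|\nu)},
\qquad
\PP\{D(\hat\gamma\|\nu)>u\}\le e^{\ell_n-nu}.
\end{equation}
For distributions $p,q$, Pinsker's inequality states that $D(p\|q)\ge\frac12\|p-q\|_1^2$.

Fix distributions $\mu\ne\pi$ with full support. For a distribution $\gamma$ and $s=1,2,\ldots$, let
\begin{equation}\label{eq-eta}
\eta_s(\mu\|\gamma)\triangleq\min_p\,\bigl[sD(\mu\|p)+D(\gamma\|p)\bigr],
\qquad \eta_\infty(\mu\|\gamma)\triangleq D(\gamma\|\mu).
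\end{equation}
The minimum is over distributions and is attained at $(s\mu+\gamma)/(s+1)$. The case $\gamma=\pi$ appears in \cite{lnv}. For $a,b\ge0$, define
\begin{equation}\label{eq-tau}
\tau_s(a,b)\triangleq\max\bigl\{t\ge0:\ t\,\eta_s(\mu\|\gamma)\le a\ \text{ and }\ t\,D(\gamma\|\pi)\le b\ \text{ for some distribution }\gamma\bigr\},
\end{equation}
and write $\tau=\tau_\infty$. Thus $\tau(a,b)$ is the last time $t$ at which the relative entropy balls of radius $a/t$ around $\mu$ and $b/t$ around $\pi$ meet. It is a reparametrization of Hoeffding's tradeoff between error exponents \cite{hoeffding}.

\begin{lemma}\label{lem-tau}
The function $\tau_s(a,b)$ is jointly continuous in $s\in\{1,2,\ldots,\infty\}$ and $a,b\ge0$. It is nondecreasing and homogeneous of degree one in $(a,b)$. It lies between two positive multiples of $a+b$, with constants depending only on $\mu,\pi$. Moreover,
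\begin{equation}\label{eq-axes}
\tau_s(a,0)=\frac{a}{\eta_s(\mu\|\pi)},\qquad \tau_s(0,b)=\frac{b}{D(\mu\|\pi)}.
\end{equation}
\end{lemma}

\section{MODEL WITH IDENTICAL OUTLIERS}\label{sec-model}

Let $M\ge3$ and $1\le K<M/2$. Let $\cS$ consist of the subsets of $\{1,\ldots,M\}$ with at most $K$ elements, including the empty set. Under the hypothesis $S\in\cS$, the observations $Y_k^{(i)}$, $k\ge1$, $1\le i\le M$, are independent, with distribution $\mu$ for $i\in S$ and $\pi$ for $i\notin S$. As in \cite{lnv}, $\mu$ and $\pi$ are distinct and have full support. We write $\PP_S$ and $\EE_S$ for probability and expectation under $S$.

A test is a stopping time $N$ together with a decision $\delta\in\cS$ based on the observations up to time $N$. Its performance is measured by
\[
P_{\max}\triangleq\max_{S\in\cS}\PP_S\{\delta\ne S\},
\qquad
\overline{\EE}_s[N]\triangleq\max_{|S|=s}\EE_S[N].
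\]
The test of \cite{lnv} and the one below treat the sequences symmetrically, so for them $\EE_S[N]=\overline{\EE}_{|S|}[N]$.

In all limits, $\cY$, $\mu$ and $\pi$ are fixed, while $(M,K,s,T)$ runs through an \emph{arbitrary} sequence with $1\le s\le K<M/2$ and $T\to\infty$. A corresponding sequence of tests is called \emph{reliable} if $P_{\max}=O(1/T)$ for every pair of distributions compatible with what is known. The implied constant may depend on the pair, but not on $M$, $K$ or $T$.

Three sample sizes will appear:
\begin{align}
\nd&\triangleq\tau\bigl(\log s,\ \log(MT)\bigr),\label{eq-nd}\\
\na&\triangleq\tau_s\bigl(\log(sT),\ \log M\bigr),\label{eq-na}\\
\nx&\triangleq\tau\Bigl(\log s+\frac{\log T}{M-2K},\ \log M\Bigr).\label{eq-nx}
\end{align}
They are the times needed to exclude, respectively, that an index should be dropped from the set of outliers, that one should be added to it, and that the roles of the two distributions should be exchanged.

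We begin with the benchmark in which both distributions are known.

\begin{proposition}\label{prop-known}
When $\mu$ and $\pi$ are known, every reliable sequence of tests satisfies $\overline{\EE}_s[N]\ge(1+o(1))\,n^{\mathrm{known}}$, where
\[
n^{\mathrm{known}}\triangleq
\begin{cases}
\nd, & s=K;\\
\max\bigl\{\nd,\ \tau(\log(sT),\log M)\bigr\}, & 1\le s<K.
\end{cases}
\]
Some reliable sequence of tests attains this bound.
\end{proposition}

\subsection{Proposed Universal Test}

Let $T\ge1$. At time $n$, let $\gamma_i$ be the type of the first $n$ observations of sequence $i$, and set
\[
h_n\triangleq\log\bigl(22\,T\,n(n+1)\bigr).
\]
For a distribution $p$, define the vectors $\overline p(y)\triangleq p(y)+1/n$ and $\underline p(y)\triangleq[p(y)-1/n]^+$, and the scores
\[
x_i(p)\triangleq nD(\gamma_i\|\overline p)-\ell_n,\qquad i=1,\ldots,M.
\]
Let $X_g(p)$ be the sum of the $g$ smallest of these $M$ scores.

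A candidate $p$ for the outlier distribution ranges over all $n$-types. A candidate $q$ for the typical distribution equals $\pi$ when $\pi$ is known, and otherwise ranges over all $n$-types. We call $S\in\cS$ \emph{plausible at time $n$} if some candidates $p,q$ satisfy the following three conditions:
\begin{gather}
\sum_{i\in S}\bigl[x_i(p)-\log|S|\bigr]^+
+\sum_{j\notin S}\bigl[x_j(q)-\log(M-|S|)\bigr]^+\ \le\ h_n;\tag{C1}\label{C1}\\
X_{|S|}(p)\le h_n\quad\text{and}\quad X_{M-|S|}(q)\le h_n;\tag{C2}\label{C2}\\
\text{every $n$-type $\gamma$ with }\ nD(\gamma\|\underline p)\le\log|S|-\ell_n-\log(h_n+\ell_n)\ \text{ is one of }\gamma_1,\ldots,\gamma_M.\tag{C3}\label{C3}
\end{gather}
For $S=\emptyset$, the terms and conditions that involve $p$ are left out.

Among $g$ sequences drawn from $p$, the types fill a ball of radius about $(\log g)/n$. Condition \eqref{C1} charges a sequence only for lying outside this ball. Condition \eqref{C2} requires enough sequences near its center, and \eqref{C3} forbids holes in it. The purpose of \eqref{C3} is to reject candidates that combine the true outliers with many extreme typical sequences, and thereby claim a ball wide enough to cover both.

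Let $f$ be any positive integer-valued function with $f(x)/\log x\to\infty$ as $x\to\infty$. Let $\tilde N$ be the first time at which exactly one member of $\cS$ is plausible, and call that member $\hat S$. The proposed test is
\begin{equation}\label{eq-test}
N^*=\min\bigl(\tilde N,f(MT)\bigr),\qquad
\delta^*=\begin{cases}\hat S,&\tilde N\le f(MT);\\ \emptyset,&\tilde N>f(MT).\end{cases}
\end{equation}

\subsection{Performance of Proposed Test}

\begin{theorem}\label{thm-typ}
Suppose that only $\pi$ is known. Under every hypothesis, and for all $M,K,T,\mu,\pi$, the test \eqref{eq-test} declares an incorrect nonempty set with probability at most $1/(2T)$. There is a constant $C\ge1$, depending only on $\mu,\pi$ and $f$, such that $P_{\max}\le1/T$ whenever $MT\ge C$. In particular, $P_{\max}\le C/T$ for all $M,K,T$.

As $T\to\infty$, uniformly in $M$, $K$ and nonempty $S\in\cS$, with $s=|S|$,
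\[
\EE_S[N^*]=(1+o(1))\,n^{\mathrm{typ}},\qquad
n^{\mathrm{typ}}\triangleq
\begin{cases}\nd,&s=K;\\ \max\{\nd,\na\},&1\le s<K.\end{cases}
\]
Conversely, every reliable sequence of tests satisfies $\overline{\EE}_s[N]\ge(1+o(1))\,n^{\mathrm{typ}}$.
\end{theorem}

For the next result, let $\nu_i$ be the distribution of sequence $i$ under $S\ne\emptyset$, and put
\begin{equation}\label{eq-alpha}
\overline\alpha_S\triangleq\min_{S'\in\cS,\,S'\ne S}\ \min_{p,q}\
\Bigl[\sum_{i\in S'}D(\nu_i\|p)+\sum_{j\notin S'}D(\nu_j\|q)\Bigr]>0,
\end{equation}
where $p,q$ range over all distributions. This is the exponent of \cite[Theorem 3]{lnv}. Indeed, the inner minimum is attained at the averages of the $\nu_i$ over $S'$ and over its complement. Allowing $S'=\emptyset$ changes nothing, since it amounts to imposing $p=q$.

\begin{theorem}\label{thm-univ}
Suppose that neither $\mu$ nor $\pi$ is known. The test \eqref{eq-test} satisfies the error bounds of Theorem~\ref{thm-typ}.

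(a) As $M\to\infty$ and $T\to\infty$ at any relative rates, uniformly in $K$ and nonempty $S\in\cS$, with $s=|S|$,
\[
\EE_S[N^*]=(1+o(1))\,n^{\mathrm{univ}},\qquad
n^{\mathrm{univ}}\triangleq
\begin{cases}\max\{\nd,\nx\},&s=K;\\ \max\{\nd,\na\},&1\le s<K.\end{cases}
\]

(b) For fixed $M$, $K$ and $S\neq\emptyset$, as $T\to\infty$, $\EE_S[N^*]=(1+o(1))(\log T)/\overline\alpha_S$.

In both cases, every reliable sequence of tests satisfies $\overline{\EE}_s[N]\ge(1+o(1))\,\EE_S[N^*]$.
\end{theorem}

Every sequence of parameters has a subsequence covered by (a) or (b), up to relabeling. The test is therefore first-order optimal as $T\to\infty$, with no restriction on $M$, $K$ or $S\ne\emptyset$. The next result shows that the growth condition on $f$ cannot be weakened.

\begin{proposition}\label{prop-null}
When $\mu$ is unknown, every reliable sequence of tests satisfies $\EE_\emptyset[N]/\log(MT)\to\infty$.
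\end{proposition}

\begin{remark}\label{rem-compare}
If $\log M=o(\log T)$, Lemma~\ref{lem-tau} gives $\nd\sim(\log T)/D(\mu\|\pi)$ and $\na\sim(\log T)/\eta_s(\mu\|\pi)$. Hence Theorems~\ref{thm-typ} and \ref{thm-univ}(b) contain the guarantees of \cite[Theorems 2 and 3]{lnv}. The converse for fixed $M$ is of a standard kind \cite{chernoff,diao-zhou} and is included for completeness.

For large $M$ the gain is exponential. With both distributions unknown, the test of \cite{lnv} compares the two smallest values of $n[V(S)+V(S^c)]$ over nonempty $S\in\cS$, where $V(G)=\min_p\sum_{i\in G}D(\gamma_i\|p)$. It declares outliers only if they differ by more than $\log T+(M+1)d\log(n+1)$. Removing an index from $G$ does not increase $V(G)$. Adding an index $i$ increases it by at most $1+\log M$, as is seen by replacing $p$ with $(|G|p+\gamma_i)/(|G|+1)$. By dropping an index from the best set, or replacing it if that set is a singleton, we see that the difference is at most $n(1+\log M)$. For $n\le M$, concavity of the logarithm shows that the threshold is at least $2n\log(M+1)$, which is larger. So if $T=M$, say, that test needs more than $M$ steps, whereas $\EE_S[N^*]=O(\log M)$.
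\end{remark}

\begin{remark}
Let $M,T\to\infty$. Then $n^{\mathrm{univ}}\sim n^{\mathrm{known}}$ in each of the following cases:
\begin{itemize}
\item $s<K$ and $s\to\infty$;
\item $s=K$ and $M-2K\to\infty$;
\item $\log T=o(\log M)$.
\end{itemize}
To see this, divide the arguments in \eqref{eq-nd}--\eqref{eq-nx} by $\log(MT)$, pass to convergent subsequences, and apply Lemma~\ref{lem-tau}. In these cases, knowledge of both distributions saves nothing to first order.
\end{remark}

\begin{remark}
The optimal sample size is not obtained by replacing $T$ with $MT$ in the bounds of \cite{lnv}. As an illustration only, when $\mu$ is close to $\pi$ and relative entropies are replaced by their quadratic approximations, the case $s=1<K$ gives
\[
\na\approx\frac{\bigl(\sqrt{\log M}+\sqrt{2\log T}\bigr)^2}{D(\mu\|\pi)}.
\]
\end{remark}

\begin{remark}
Time step $n$ can be carried out with $Mn^{O(d)}$ arithmetic operations, up to a factor depending on $d$. First count the sequences of each type. There are at most $(K+1)(n+1)^{2d}$ triples $(|S|,p,q)$, and \eqref{C2} and \eqref{C3} depend only on the triple and the counts. For a given triple, the left side of \eqref{C1} is a constant plus $\sum_{i\in S}u(\gamma_i)$ for a known function $u$. Sorting the distinct types by $u$ gives its two smallest values, counted with multiplicity, over sets of the given size. This shows whether no set, one set or several sets pass. A set that passes alone cannot separate two sequences of equal type, so it can be stored and compared as a list of types. With $f(x)=\lceil\log^2x\rceil$, the whole test costs $M$ times a polynomial in $\log(MT)$.
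\end{remark}

\section{PROOFS OF THE UPPER BOUNDS}\label{sec-ach}

We treat the three settings together. For Proposition~\ref{prop-known}, we use the test \eqref{eq-test} with the single pair of candidates $p=\mu$, $q=\pi$.

\subsection{Proof of Lemma~\ref{lem-tau}}

With $p_s=(s\mu+\gamma)/(s+1)$, we have $D(\gamma\|p_s)\le\eta_s(\mu\|\gamma)\le D(\gamma\|\mu)$. Hence $\eta_s\to\eta_\infty$ uniformly in $\gamma$, and $\eta_s(\mu\|\gamma)$ is jointly continuous in $(s,\gamma)$. It is nondecreasing in $s$ and vanishes exactly at $\gamma=\mu$.

It follows that $\kappa=\min_\gamma[\eta_1(\mu\|\gamma)+D(\gamma\|\pi)]$ is positive. Every feasible $t$ in \eqref{eq-tau} is at most $(a+b)/\kappa$. By compactness, the maximum is attained and is upper semicontinuous in $(s,a,b)$. If $(t,\gamma)$ is feasible and $0\le t'<t$, then each constraint at $(t',\gamma)$ either is strict or has a left side that vanishes for all $s$. So $(t',\gamma)$ stays feasible near $(s,a,b)$, which gives lower semicontinuity.

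Monotonicity and homogeneity are clear. If $t>0$, then $b=0$ forces $\gamma=\pi$ and $a=0$ forces $\gamma=\mu$, which gives \eqref{eq-axes}. By monotonicity, $\tau_s(a,b)\ge\max\{a/D(\pi\|\mu),\,b/D(\mu\|\pi)\}$. \hfill$\blacksquare$

\subsection{Error Probability}

For a distribution $p$, the vector $\tilde p=\overline p/(1+d/n)$ is a distribution within $O(1/n)$ of $p$. By Pinsker's inequality,
\begin{equation}\label{eq-pinsker}
x_i(p)\ \ge\ \frac n2\|\gamma_i-\tilde p\|_1^2-d-\ell_n.
\end{equation}

\begin{lemma}\label{lem-error}
Let $\Delta=\|\mu-\pi\|_1$. There is a constant $C_0\ge64/\Delta^2$, depending only on $\Delta$ and $d$, such that the following hold under $\PP_S$.

(i) For every $n$, the set $S$ fails to be plausible at time $n$ with probability at most $1/(2Tn(n+1))$.

(ii) If $S\ne\emptyset$ and $n\ge C_0\log(MT)$, then some $S'\ne S$ is plausible at time $n$ with probability at most $e^{-n\Delta^2/64}$.
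\end{lemma}

\begin{IEEEproof}
(i) By rounding, there are deterministic candidates $p,q$ within $1/n$ of $\mu,\pi$ in each coordinate. Then $\underline p\le\mu\le\overline p$ and $\pi\le\overline q$. For $i\in S$, \eqref{eq-types} gives
\[
\EE_S\bigl[e^{x_i(p)}\bigr]\le\sum_\gamma e^{-nD(\gamma\|\mu)}\,e^{nD(\gamma\|\mu)-\ell_n}\le1.
\]
Likewise $\EE_S[e^{x_j(q)}]\le1$ for $j\notin S$.

Since $e^{[x-\log g]^+}\le1+e^x/g$ and $(1+1/g)^g\le e$, independence shows that the exponential of the left side of \eqref{C1} has mean at most $e^2$. By Markov's inequality, \eqref{C1} fails with probability at most $e^{2-h_n}$. Next, $X_{|S|}(p)\le\sum_{i\in S}x_i(p)$, and similarly for $q$. So each half of \eqref{C2} fails with probability at most $e^{-h_n}$.

If $\gamma$ is a type as in \eqref{C3}, then $D(\gamma\|\mu)\le D(\gamma\|\underline p)$. By \eqref{eq-types}, each outlier has type $\gamma$ with probability at least $(h_n+\ell_n)/|S|$. The probability that none does is at most $e^{-h_n-\ell_n}$. Summing over types, \eqref{C3} fails with probability at most $e^{-h_n}$. The total is at most $(e^2+3)e^{-h_n}<11e^{-h_n}$, as claimed.

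(ii) By \eqref{eq-types} and Pinsker's inequality, outside an event of probability at most $Me^{\ell_n-n\Delta^2/32}$, every $\gamma_i$ is within $\ell_1$ distance $\Delta/4$ of its generating distribution. Assume this, and let $S'\ne S$.

The set $S$ is nonempty, has fewer than $M/2$ elements, and differs from $S'$. So it is not a union of blocks of the partition into $S'$ and $S'^c$. One of these blocks therefore contains some $i\in S$ and some $j\notin S$. Since $\|\gamma_i-\gamma_j\|_1\ge\Delta/2$, \eqref{eq-pinsker} shows that, whatever the candidates, these two indices contribute at least
\[
n\Delta^2/16-2d-2\ell_n-2\log M
\]
to the left side of \eqref{C1} for $S'$. Recall that $\log(MT)>1$. For $C_0$ large enough and all $n\ge C_0\log(MT)$, this contribution exceeds $h_n$, and also $Me^{\ell_n-n\Delta^2/32}\le e^{-n\Delta^2/64}$.
\end{IEEEproof}

Summing (i) over $n$, the true set is plausible at all times with probability at least $1-1/(2T)$. On that event no incorrect nonempty set is declared, which settles $S=\emptyset$. If $S\ne\emptyset$ and, in addition, no other set is plausible at time $f(MT)$, then $\delta^*=S$. Choose $C\ge1$ such that $f(x)\ge C_0\log x$ for $x\ge C$. For $MT\ge C$, part (ii) gives
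\[
P_{\max}\le\frac1{2T}+\frac1{MT}\le\frac1T.
\]
For $MT<C$ we have $P_{\max}\le1\le C/T$. This proves all the error bounds.

\subsection{Expected Sample Size}

Let $n^*$ be the claimed value: $n^{\mathrm{known}}$, $n^{\mathrm{typ}}$, $n^{\mathrm{univ}}$ or $(\log T)/\overline\alpha_S$. In each case $n^*$ is of exact order $\log(MT)$, by Lemma~\ref{lem-tau}. Fix $\epsilon\in(0,1)$, and put $n=\lceil(1+\epsilon)n^*\rceil$ and $n_1=\lceil C_0\log(MT)\rceil$. Then
\[
\EE_S[N^*]\le n+n_1\,\PP_S\{\tilde N>n\}+\sum_{k\ge n_1}\PP_S\{\tilde N>k\}.
\]
The last sum is $O(1)$ by Lemma~\ref{lem-error}. In view of Lemma~\ref{lem-error}(i), and since $\epsilon$ is arbitrary, it remains to prove that
\begin{equation}\label{eq-goal}
\PP_S\{\text{some $S'\ne S$ is plausible at time $n$}\}\to0.
\end{equation}

It suffices to find, within any subsequence, a further subsequence along which \eqref{eq-goal} holds. So we may assume that either $s<K$ throughout or $s=K$ throughout, and that
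\begin{equation}\label{eq-limits}
\frac{\log s}{n}\to a,\qquad\frac{\log M}{n}\to b,\qquad\frac{\log T}{n}\to c,\qquad s\to\sigma,\qquad M-2K\to r.
\end{equation}
Here $a,b,c$ are finite, $b+c>0$, and $\sigma,r\in\{1,2,\ldots,\infty\}$. Note that $h_n/n\to c$. We use the conventions $c/\infty=0$ and $\infty\cdot0=0$. Define the compact sets
\[
A=\{\gamma:D(\gamma\|\mu)\le a\},\qquad B=\{\gamma:D(\gamma\|\pi)\le b\}.
\]

Call a sequence \emph{regular} if the relative entropy of its type with respect to its generating distribution is at most $n^{-1/2}$. By \eqref{eq-types}, the union bound and Markov's inequality, the following hold with probability tending to one.
\begin{itemize}
\item[(G1)] We have $D(\gamma_i\|\mu)\le(\log s)/n+n^{-1/2}$ for all $i\in S$, and $D(\gamma_j\|\pi)\le(\log M)/n+n^{-1/2}$ for all $j\notin S$.
\item[(G2)] In each of $S$ and $S^c$, the fraction of irregular sequences is at most $n^{-1/2}$.
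\end{itemize}
Under (G1), limit points of types of outliers lie in $A$, and limit points of types of typical sequences lie in $B$.

We show that, eventually, no $S'\ne S$ is plausible when (G1) and (G2) hold. Suppose otherwise. Along a subsequence, choose outcomes satisfying (G1) and (G2), and sets $S'\ne S$ that are plausible with candidates $p,q$. Write $s'=|S'|$. We pass to further subsequences freely. In particular, assume that $q\to q_\infty$, and that either $S'=\emptyset$ throughout or $S'\neq\emptyset$ throughout and $p\to p_\infty$.

\emph{The case of Theorem~\ref{thm-univ}(b).} Here $M$ is fixed, $\gamma_i\to\nu_i$, and $S'$ may be taken constant. Divide \eqref{C1} by $n$ and use the lower semicontinuity of relative entropy. This gives $\overline\alpha_S\le c=\overline\alpha_S/(1+\epsilon)$, a contradiction.

\emph{The remaining cases.} By Lemma~\ref{lem-tau}, $\tau(a,b+c)=\lim\nd/n<1$, so $t=1$ is infeasible in \eqref{eq-tau}. That is,
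\begin{equation}\label{eq-D}
D(\gamma\|\pi)>b+c\quad\text{for all }\gamma\in A.
\end{equation}
In particular $A$ and $B$ are disjoint. In the same way, if $s<K$, then
\begin{equation}\label{eq-A}
\eta_\sigma(\mu\|\gamma)>a+c\quad\text{for all }\gamma\in B,
\end{equation}
where $\eta_\sigma$ is replaced by $\eta_\infty$ when $\mu$ is known. If $s=K$ and $\pi$ is unknown, then
\begin{equation}\label{eq-X}
D(\gamma\|\mu)>a+c/r\quad\text{for all }\gamma\in B.
\end{equation}

We also need a consequence of \eqref{C2}. If $X_g(p)\le h_n$ and $g\to\infty$, then by \eqref{eq-pinsker} the average of $\|\gamma_i-\tilde p\|_1^2$ over some $g$ indices is at most $2(d+\ell_n+h_n/g)/n\to0$. Hence
\begin{equation}\label{eq-bulk}
\text{each neighborhood of $p_\infty$ contains $\gamma_i$ for at least $(1-o(1))g$ indices $i$.}
\end{equation}
The same holds for $q$.

\emph{Step 1: $q_\infty=\pi$.} There is nothing to prove if $\pi$ is known. Otherwise $M\to\infty$, and \eqref{eq-bulk} applies to $q$ with $g=M-s'>M/2$. By (G2), $q_\infty\in\{\mu,\pi\}$.

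Suppose that $q_\infty=\mu$. Then \eqref{eq-bulk} and (G2) give $s\ge(1/2-o(1))M$, so $a=b$ and $\sigma=\infty$. Put
\[
\beta=\min_{\gamma\in B}D(\gamma\|\mu)-a,
\]
which is positive because $A\cap B=\emptyset$. At least $M-2K$ indices lie outside $S\cup S'$. By (G1), each of them contributes at least $n(\beta-o(1))$ to \eqref{C1}, uniformly in the index. Hence $r$ is finite and $r\beta\le c$. But \eqref{eq-A} gives $\beta>c$ if $s<K$, and \eqref{eq-X} gives $\beta>c/r$ if $s=K$. Either is a contradiction.

\emph{Step 2: $S'$ strictly contains $S$.} Suppose that, along a subsequence, there is an index $i\in S\setminus S'$. We may assume that $\gamma_i\to\gamma\in A$. By Step 1, the term of $i$ in \eqref{C1} gives $D(\gamma\|\pi)-b\le c$, contrary to \eqref{eq-D}. So eventually $S'\supsetneq S$. In particular $s<K$, and \eqref{eq-A} is available.

\emph{Step 3: the limit of \eqref{C1}.} The set $S'$ contains a regular outlier $i$, and \eqref{C1} gives $D(\gamma_i\|\overline p)=O(1)$. Since $\gamma_i\to\mu$, the limit $p_\infty$ has full support. Therefore $D(\cdot\|\overline p)$ and $D(\cdot\|\underline p)$ both converge uniformly to $D(\cdot\|p_\infty)$.

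Pick $j\in S'\setminus S$, and assume that $\gamma_j\to\gamma^*\in B$ and $(\log s')/n\to a'$. The number of regular outliers tends to $\sigma$. Keeping only their terms and that of $j$ in \eqref{C1}, we obtain
\begin{equation}\label{eq-key}
\sigma\bigl[D(\mu\|p_\infty)-a'\bigr]^++\bigl[D(\gamma^*\|p_\infty)-a'\bigr]^+\le c.
\end{equation}
Suppose that $a'=0$. If $\mu$ is known, or if $\sigma=\infty$, then $p_\infty=\mu$ and \eqref{eq-key} gives $D(\gamma^*\|\mu)\le c$. Otherwise \eqref{eq-key} gives $\eta_\sigma(\mu\|\gamma^*)\le c$. Both contradict \eqref{eq-A}. Hence $a'>0$, and $s'\to\infty$.

\emph{Step 4: the ball of the candidate.} Let $F=\{\gamma:D(\gamma\|p_\infty)\le a'\}$. Any $\gamma$ with $D(\gamma\|p_\infty)<a'$ is a limit of $n$-types that eventually satisfy the inequality in \eqref{C3} for $S'$. These types are observed, so $\gamma\in A\cup B$. By convexity such $\gamma$ are dense in $F$, and thus $F\subseteq A\cup B$. Since $F$ is connected and $A,B$ are disjoint and closed, either $F\subseteq A$ or $F\subseteq B$.

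Suppose that $F\subseteq A$. Then $p_\infty\notin B$, so every sufficiently small neighborhood of $p_\infty$ eventually contains no type of a typical sequence. By \eqref{eq-bulk}, it contains the types of at least $(1-o(1))s'$ outliers. As $s'>s$, this gives $s/s'\to1$, so $a'=a$. By (G2) some of these outliers are regular, so $p_\infty=\mu$. Now \eqref{eq-key} gives $D(\gamma^*\|\mu)\le a+c$. Since $\eta_\sigma\le\eta_\infty$, this contradicts \eqref{eq-A}.

Suppose finally that $F\subseteq B$. Then $\mu\notin F$, so this case arises only when $\mu$ is unknown. Choose $\lambda\in(0,1)$ such that $\gamma=(1-\lambda)p_\infty+\lambda\mu$ satisfies $D(\gamma\|p_\infty)=a'$. Then $\gamma\in B$, and
\begin{align*}
D(\mu\|p_\infty)-a'-D(\mu\|\gamma)
&=\sum_y\bigl(\mu(y)-\gamma(y)\bigr)\log\frac{\gamma(y)}{p_\infty(y)}\\
&=\frac{1-\lambda}{\lambda}\sum_y\bigl(\gamma(y)-p_\infty(y)\bigr)\log\frac{\gamma(y)}{p_\infty(y)}\ \ge\ 0.
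\end{align*}
So \eqref{eq-key} gives $\sigma D(\mu\|\gamma)\le c$. As $\gamma\ne\mu$, $\sigma$ is finite. Taking $p=\gamma$ in \eqref{eq-eta} yields $\eta_\sigma(\mu\|\gamma)\le c$, again contrary to \eqref{eq-A}.

This proves \eqref{eq-goal}, and with it the upper bounds in Proposition~\ref{prop-known} and Theorems~\ref{thm-typ} and \ref{thm-univ}. They are uniform because the sequence of parameters was arbitrary. \hfill$\blacksquare$

\section{PROOFS OF THE LOWER BOUNDS}\label{sec-conv}

\subsection{Two Lemmas}

For distributions $\nu,\nu'$ with full support, write
\[
\Lambda_i(\nu'/\nu)\triangleq\prod_{k=1}^n\frac{\nu'(Y_k^{(i)})}{\nu(Y_k^{(i)})}.
\]

\begin{lemma}\label{lem-count}
Let $G$ be a set of $g$ sequences with distribution $\nu$, where $n\to\infty$ and $(\log g)/n\to u$. If $D(\gamma\|\nu)\le u$, then for every $\zeta>0$, with probability tending to one,
\[
\frac1g\sum_{i\in G}\Lambda_i(\nu'/\nu)\ge e^{-n[D(\gamma\|\nu')+\zeta]}.
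\]
\end{lemma}

\begin{IEEEproof}
If $u=0$, then $\gamma=\nu$. Keep one term of the sum and apply the law of large numbers.

If $u>0$, move $\gamma$ slightly toward $\nu$, so that $D(\gamma\|\nu)<u$ while $D(\gamma\|\nu')$ changes by less than $\zeta/2$. Choose $n$-types converging to $\gamma$, and let $w$ and $w'$ be their probabilities under $\nu$ and $\nu'$. The number of sequences in $G$ of the chosen type is binomial, with mean $gw\to\infty$ by \eqref{eq-types}. By Chebyshev's inequality it is at least $gw/2$ with probability tending to one. Each such sequence has $\Lambda_i(\nu'/\nu)=w'/w$, so the average is then at least $w'/2$. Now apply \eqref{eq-types} to $w'$.
\end{IEEEproof}

Consider a second pair $(\mu',\pi')$, with probabilities $\PP'_{S'}$ and maximal error probability $P'_{\max}$. Fix $n$ and sizes $s,s'\in\{0,\ldots,K\}$. For each $S$ of size $s$, let $\mathcal N(S)$ be a collection of sets of size $s'$, all different from $S$. Let $L_{S',S}$ be the likelihood ratio of $\PP'_{S'}$ to $\PP_S$ for the first $n$ time steps, and put
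\[
Z_S\triangleq\frac{\binom Ms}{\binom M{s'}}\sum_{S'\in\mathcal N(S)}L_{S',S}.
\]

\begin{lemma}\label{lem-change}
For every test and every $z>0$,
\[
\binom Ms^{-1}\sum_{|S|=s}\PP_S\{N\le n\}\ \le\ P_{\max}+\frac{P'_{\max}}{z}+\max_{|S|=s}\PP_S\{Z_S<z\}.
\]
\end{lemma}

\begin{IEEEproof}
The events $E_S=\{N\le n,\ \delta=S\}$ are disjoint, and $E_S$ is an error under each $S'\in\mathcal N(S)$. Hence
\begin{align*}
P'_{\max}\ \ge\ \binom M{s'}^{-1}\sum_{|S|=s}\ \sum_{S'\in\mathcal N(S)}\PP'_{S'}(E_S)
&=\binom Ms^{-1}\sum_{|S|=s}\EE_S\bigl[Z_S\mathbf 1_{E_S}\bigr]\\
&\ge z\binom Ms^{-1}\sum_{|S|=s}\PP_S\bigl(E_S\cap\{Z_S\ge z\}\bigr).
\end{align*}
The event $\{N\le n\}$ is contained in the union of $\{\delta\ne S\}$, $E_S\cap\{Z_S\ge z\}$ and $\{Z_S<z\}$.
\end{IEEEproof}

\subsection{Converses in Proposition~\ref{prop-known} and Theorems~\ref{thm-typ} and \ref{thm-univ}}

Take a reliable sequence of tests. Let $n^*$ be the claimed value as before, fix $\epsilon\in(0,1)$, and now put $n=\lfloor(1-\epsilon)n^*\rfloor$. Passing to a subsequence, assume \eqref{eq-limits}, and assume that the same term always attains $n^*$.

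It suffices to find a fixed pair $(\mu',\pi')$ compatible with what is known, collections $\mathcal N(S)$, and a real number $c'<c$ such that
\begin{equation}\label{eq-convgoal}
\max_{|S|=s}\PP_S\{Z_S<e^{-nc'}\}\to0.
\end{equation}
Indeed, with $z=e^{-nc'}$ we have $P'_{\max}/z=O(e^{nc'}/T)\to0$. Lemma~\ref{lem-change} then gives $\overline{\EE}_s[N]\ge(1-o(1))n$, and $\epsilon$ is arbitrary. In each construction below, the law of $Z_S$ under $\PP_S$ is the same for all $S$ of size $s$.

\emph{Dropping an index.} Suppose that $\tau(a,b+c)>1$, as is the case when $n^*=\nd$. Since $b+c>0$, there is a $\gamma$ with $D(\gamma\|\mu)\le a$ and $D(\gamma\|\pi)<b+c$. Keep the pair $(\mu,\pi)$, and let $\mathcal N(S)=\{S\setminus\{i\}:i\in S\}$. Then
\[
Z_S=(M-s+1)\cdot\frac1s\sum_{i\in S}\Lambda_i(\pi/\mu).
\]
As $M-s+1>M/2$, Lemma~\ref{lem-count} gives \eqref{eq-convgoal} for every $c'>D(\gamma\|\pi)-b$, and hence for some $c'<c$.

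\emph{Adding an index.} Suppose that $s<K$ and $n^*=\na$, so that $\tau_\sigma(a+c,b)>1$. If $a+c=0$, then \eqref{eq-axes} gives $\tau(a,b+c)>1$, and the previous case applies. Otherwise there is a $\gamma$ with $D(\gamma\|\pi)\le b$ and $\eta_\sigma(\mu\|\gamma)<a+c$. Choose $\mu'\ne\pi$ with full support such that
\[
\sigma D(\mu\|\mu')+D(\gamma\|\mu')<a+c.
\]
For $\sigma=\infty$ take $\mu'=\mu$. For finite $\sigma$ take the minimizer in \eqref{eq-eta}, perturbed slightly if it equals $\pi$. Use the pair $(\mu',\pi)$ and $\mathcal N(S)=\{S\cup\{j\}:j\notin S\}$. Then
\[
Z_S=(s+1)\prod_{i\in S}\Lambda_i(\mu'/\mu)\cdot\frac1{M-s}\sum_{j\notin S}\Lambda_j(\mu'/\pi).
\]
The product equals one if $\mu'=\mu$. For finite $\sigma$, its logarithm divided by $n$ tends to $-\sigma D(\mu\|\mu')$ in probability. By Lemma~\ref{lem-count}, \eqref{eq-convgoal} holds for every $c'>\sigma D(\mu\|\mu')+D(\gamma\|\mu')-a$, and hence for some $c'<c$.

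The same argument, with $\tau$ in place of $\tau_\sigma$ and with $\mu'=\mu$, handles the term $\tau(\log(sT),\log M)$ in Proposition~\ref{prop-known}.

\emph{Exchanging the distributions.} Suppose that $\pi$ is unknown, $M\to\infty$, $s=K$ and $n^*=\nx$, so that $\tau(a+c/r,b)>1$. If $c/r=0$, then $\tau(a,b+c)>1$ by monotonicity, and the first case applies. Otherwise $M-2K=r$ is eventually constant and $a=b$. There is a $\gamma$ with $D(\gamma\|\pi)\le b$ and $D(\gamma\|\mu)<b+c/r$.

Take $(\mu',\pi')=(\pi,\mu)$. Split $S^c$, which has $K+r$ elements, into blocks $G_1,\ldots,G_r$ whose sizes differ by at most one. Let $\mathcal N(S)$ consist of the sets obtained from $S^c$ by deleting one index from each block. These sets have size $K$, and only the deleted indices change their distribution. Thus
\[
Z_S=\prod_{m=1}^r\ \sum_{j\in G_m}\Lambda_j(\mu/\pi).
\]
Since $(\log|G_m|)/n\to b$, Lemma~\ref{lem-count} gives \eqref{eq-convgoal} for every $c'>r[D(\gamma\|\mu)-b]$, and hence for some $c'<c$.

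\emph{The case of Theorem~\ref{thm-univ}(b).} Here $c=\overline\alpha_S/(1-\epsilon)$. Take a nonempty $S'$ and distributions $p,q$ attaining \eqref{eq-alpha}. They have full support. Perturb them if necessary so that $p\ne q$, keeping the bracket in \eqref{eq-alpha} below $c$. Use the pair $(p,q)$ and $\mathcal N(S)=\{S'\}$, with relabeled copies of $S'$ for the other sets of size $s$. By the law of large numbers, $-(\log Z_S)/n$ converges in probability to that bracket, which gives \eqref{eq-convgoal}.

This proves the converses. The test \eqref{eq-test} is reliable and symmetric, so its upper bounds hold with equality. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop-null}}

Suppose that $\EE_\emptyset[N]\le R\log(MT)$ along a subsequence, for a constant $R>0$. With $n=\lceil2R\log(MT)\rceil$, Markov's inequality gives $\PP_\emptyset\{N\le n\}\ge1/2$. We may assume that $(\log M)/n\to b$ and $(\log T)/n\to c$, where $b+c>0$.

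Apply Lemma~\ref{lem-change} with $s=0$, with $\mathcal N(\emptyset)$ the collection of singletons, and with a pair $(\mu',\pi)$. Then
\[
Z_\emptyset=\frac1M\sum_{j=1}^M\Lambda_j(\mu'/\pi).
\]
Each $\Lambda_j(\mu'/\pi)$ has mean one and lies in $[e^{-n\theta},e^{n\theta}]$, where $\theta=\max_y|\log(\mu'(y)/\pi(y))|$ can be made arbitrarily small. If $c>0$, take $\theta<c$ and $z=e^{-n\theta}$. If $c=0$, take $\theta<b$ and $z=1/2$; the variance of $Z_\emptyset$ is then at most $e^{n\theta}/M\to0$. In both cases Lemma~\ref{lem-change} gives $\PP_\emptyset\{N\le n\}\to0$, a contradiction. \hfill$\blacksquare$

\end{document}
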